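\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\begin{document}

\title{A sorting proof of the convergence rate of conditioned lattice walks to the Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}
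\maketitle

\begin{abstract}
We give a short proof of the bounds of Decreusefond and Jacquet on the distance between the Brownian bridge and a centered lattice random walk with unit variance conditioned to end at zero. We couple the conditioned walk with a free one by sorting both lists of increments and shuffling them with the same permutation. The bounds hold in the Wasserstein-1 distance. When the increments have a finite fourth moment, the rate is $n^{-1/4}\log n$. This covers the simple random walk and the interpolated uniform empirical process.
\end{abstract}

\section{Introduction}

Coupling is the most direct way to bound a distance of the form
\[
\dist_{\cF}(Y,Y')=\sup_{F\in\cF}\bigl(\E[F(Y)]-\E[F(Y')]\bigr)
\]
when the test functions are Lipschitz. Here $Y$ and $Y'$ take their values in $\cC([0,1],\R)$ with the uniform norm, and we identify a process with its law. The class of all $1$-Lipschitz functions gives the Wasserstein-1 distance $\dist_W$. Those which are also bounded by $1$ give the Fortet--Mourier distance $\dist_{F.M.}$. For every coupling of $Y$ and $Y'$,
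\[
\dist_{F.M.}(Y,Y')\le \dist_W(Y,Y')\le \E\|Y-Y'\|_\infty .
\]

For a free (that is, unconditioned) random walk, Skorokhod's embedding provides a coupling with the Brownian motion $B$, and it has long been used to obtain rates in Donsker's theorem \cite{Ros}. Under a third moment, Coutin and Decreusefond \cite{CD} obtained the Wasserstein rate $n^{-1/6}\log n$ by Stein's method. Such bounds pass through the linear map
\[
Tf(t)=f(t)-tf(1),
\]
which has norm at most $2$ and sends $B$ to the Brownian bridge $B^{br}$.

Conditioning a walk to end at zero is not the same as applying $T$, although the limit is again $B^{br}$ \cite{Lig}. Rates in this conditional invariance principle go back to Borisov \cite{Bor}. Dyadic constructions give the rate $n^{-1/2}\log n$ for the empirical process \cite{KMT}, for the simple random walk bridge \cite{LT} and for a class of bridges with exponential moments \cite{DW}. These results are sharper than ours where they apply, but they rest on fine distributional estimates. Embeddings for exchangeable sums are constructed in \cite{Sho,EM}.

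Decreusefond and Jacquet \cite{DJ} consider general centered lattice walks with unit variance. They bound the Fortet--Mourier distance by a constant times the largest of $n^{-1/18}\log n$ and two error terms $\rho$ and $\tau$ coming from the local limit theorem. Their proof stops both processes shortly before time $1$, compares two Radon--Nikodym densities through a quantitative local limit theorem, and then applies \cite{CD}.

The purpose of this paper is to give a simpler proof. The increments of the conditioned walk and those of the free walk are both exchangeable, and they have almost the same histogram. Sort the two lists, then shuffle them with the same uniform permutation. Each walk keeps its law, and the differences between matched increments are exchangeable and small in mean square. By Doob's inequality, their partial sums stay close to a straight line, which is exactly what $T$ removes. This reduces the problem to the free walk, on the whole of $[0,1]$ at once. There is no singularity at time $1$, and no rate is needed in the local limit theorem. We handle the free walk by Skorokhod's embedding, because the theorem assumes two moments whereas \cite{CD} needs three. Only textbook results are quoted.

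The closest idea that we know is due to Marckert \cite{Mar}. Following an algorithm of Duchon for the simple random walk, he turns a free Poisson walk into a bridge by a correction which is asymptotically linear. His result is qualitative, and he points out that the correction does not extend readily to other distributions. Sorting is a correction that works for general lattice distributions, and for the simple random walk it coincides with Duchon's. The separate ingredients are classical: monotone matching on the line \cite{BL}, the martingale of sampling without replacement \cite{Ser}, the boundedness of the density of a portion of a bridge with respect to the free walk (also used in \cite{DJ}), and the control of truncated moments by characteristic functions, as in \cite{Hall}.

Section \ref{s:main} states the results for the simple random walk, the empirical process and the Poisson walk. Section \ref{s:general} states the general result and compares it with that of \cite{DJ}. Section \ref{s:proofs} contains the proofs.

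\section{Main results}\label{s:main}

Let $X,X_1,X_2,\dots$ be independent real random variables with common distribution $\cL$, of mean $0$ and variance $1$. For $x\in\R^N$, let $w_x\in\cC([0,1],\R)$ be the polygonal line with vertices
\[
w_x(k/N)=\frac{x_1+\dots+x_k}{\sqrt N},\qquad 0\le k\le N.
\]
The rescaled random walk is $S_N=w_{(X_1,\dots,X_N)}$. The three theorems below strengthen Theorems 2.1--2.3 of \cite{DJ}, where the rate is $n^{-1/18}\log n$ and the distance is $\dist_{F.M.}$. We take $n\ge2$ since $\log 1=0$.

\begin{theorem}\label{thm:rad}
Let $\cL$ be the uniform distribution on $\{-1,1\}$ and let $\mu_n(\cL)$ be the law of $S_{2n}$ given $S_{2n}(1)=0$. There is a constant $C$ such that, for all $n\ge2$,
\[
\dist_W\bigl(\mu_n(\cL),B^{br}\bigr)\le Cn^{-1/4}\log n .
\]
\end{theorem}

Next, let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The continuous empirical process $b_n$ is the polygonal line which agrees with $n^{-1/2}\sum_{i\le n}(\indic_{\{U_i\le t\}}-t)$ at the times $t=k/n$.

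\begin{theorem}\label{thm:emp}
There is a constant $C$ such that, for all $n\ge2$,
\[
\dist_W\bigl(b_n,B^{br}\bigr)\le Cn^{-1/4}\log n .
\]
\end{theorem}

The numbers of points among $U_1,\dots,U_n$ in the intervals $((k-1)/n,k/n]$ form a multinomial vector. This is also the law of $n$ independent Poisson variables of mean $1$ given that their sum is $n$. Hence, as in \cite{Mar,DJ}, Theorem \ref{thm:emp} is equivalent to the next statement.

\begin{theorem}\label{thm:poi}
Let $X+1$ be a Poisson variable of mean $1$ and let $\mu_n(\cL)$ be the law of $S_n$ given $S_n(1)=0$. There is a constant $C$ such that, for all $n\ge2$,
\[
\dist_W\bigl(\mu_n(\cL),B^{br}\bigr)\le Cn^{-1/4}\log n .
\]
\end{theorem}

\section{General strategy}\label{s:general}

\subsection{Definitions and notations}

We call $\cL$ a lattice distribution if it is carried by $b+h\Z$ for some $b\in\R$ and $h>0$, and we then take $h$ maximal. As in \cite{DJ}, the walk must be able to return to zero for the conditioning to make sense, and we assume this throughout. Let $\kappa$ be the least positive integer such that $\P(S_{\kappa n}(1)=0)>0$ for all $n\ge1$, and let $\mu_n(\cL)$ be the law of $S_{\kappa n}$ given $S_{\kappa n}(1)=0$. We write
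\[
\varphi(u)=\E[e^{iuX}],\qquad G(r)=\P(|X|\ge r),\qquad \nu_r(x)=\#\{i: x_i>r\}\quad\text{for }x\in\R^N .
\]

\begin{definition}
For $a>0$, let
\[
\Lambda(a)=\E\bigl[\min(X^2,X^4/a^2)\bigr]=\E[X^2;|X|>a]+a^{-2}\,\E[X^4;|X|\le a].
\]
\end{definition}

The function $\Lambda$ is nonincreasing and tends to $0$ at infinity.

\begin{definition}
For $s\in(0,1]$ and $\delta>1/18$, let
\[
\tau_s(\cL,n,\delta)=\int_{-n^\delta}^{n^\delta}\Bigl|\varphi(u/\sqrt n)^{\lfloor ns\rfloor}-e^{-su^2/2}\Bigr|\dd u ,
\]
and let $\tau(\cL,n,\delta)$ be its value at $s=n^{-1/9}$.
\end{definition}

\subsection{General result}

\begin{theorem}\label{thm:gen}
Let $\cL$ be a lattice distribution as above, with mean $0$ and variance $1$. There is a constant $C$, depending only on $\cL$, such that for all $n\ge2$ and $\eps\in[n^{-1/2},1]$,
\begin{equation}\label{eq:eps}
\dist_W\bigl(\mu_n(\cL),B^{br}\bigr)\le C\Bigl(\eps\log\frac2\eps+\frac{\Lambda(\eps\sqrt n)}{\eps}\Bigr),
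\end{equation}
and for all $n\ge1$ and $\delta>1/18$,
\begin{equation}\label{eq:tau}
\dist_W\bigl(\mu_n(\cL),B^{br}\bigr)\le C\max\bigl(n^{-1/18}\log n,\ \tau(\cL,n,\delta)\bigr).
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:tau} implies the general result of \cite[Theorem 3.4]{DJ}. That theorem bounds the smaller distance $\dist_{F.M.}$, and its maximum contains the additional term
\[
\rho(\cL,n)=n^{1/18}\,\bigl|h^{-1}\sqrt{\kappa n}\;\P(S_{\kappa n}(1)=0)-(2\pi)^{-1/2}\bigr| .
\]
The time $s$ is left unspecified in \cite[Definition 3.3]{DJ}. Lemmas 4.3 and 4.4 there use $\tau$ as a bound on $\tau_s$ for every $s\in[n^{-1/9},1]$, while we need only the left endpoint of this interval. With a fixed $s$ the statement of \cite{DJ} would be false, see Remark \ref{rem:fixed}.
\end{remark}

\begin{remark}\label{rem:moments}
Suppose that $\E|X|^p<\infty$ for some $p\in(2,4]$. Then $\Lambda(a)\le a^{2-p}\,\E|X|^p$, and \eqref{eq:eps} with $\eps=n^{1/p-1/2}$ gives, for $n\ge2$ and a constant $C$ depending on $\cL$ and $p$,
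\begin{equation}\label{eq:moments}
\dist_W\bigl(\mu_n(\cL),B^{br}\bigr)\le Cn^{1/p-1/2}\log n .
\end{equation}
In particular, $\tau$ can be dropped from \eqref{eq:tau} for $n\ge2$ as soon as $\E|X|^{9/4}<\infty$.
\end{remark}

\section{Proofs}\label{s:proofs}

The symbol $\lesssim$ hides a constant depending only on $\cL$. Besides Doob's $L^2$ inequality and basic properties of Brownian motion, we use two classical theorems.

\smallskip
\noindent\emph{Local limit theorem} \cite[Theorem 3.5.3]{Dur}. If $\cL$ is a lattice distribution with mean $0$ and variance $1$, and $\Sigma_k=X_1+\dots+X_k$, then
\begin{equation}\label{eq:llt}
\sup_{x\in kb+h\Z}\Bigl|\frac{\sqrt k}{h}\,\P(\Sigma_k=x)-\frac{e^{-x^2/(2k)}}{\sqrt{2\pi}}\Bigr|\xrightarrow[k\to\infty]{}0 .
\end{equation}

\noindent\emph{Skorokhod's embedding} \cite[Theorem 37.7]{Bil}. Let $Y$ be centered and bounded. There are a Brownian motion $B$ and random times $0=\theta_0\le\theta_1\le\cdots$ with i.i.d.\ increments such that $(B_{\theta_k})_k$ is a random walk with steps distributed as $Y$, $\E[\theta_1]=\E[Y^2]$ and $\E[\theta_1^2]\le4\E[Y^4]$.

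\subsection{Proof of Theorem \ref{thm:gen}}

The main tool is the sorting coupling.

\begin{lemma}\label{l:sort}
Let $N\ge2$ and let $\xi,\eta$ be square integrable random vectors in $\R^N$, each of them exchangeable, defined on the same probability space. Then
\[
\dist_W(Tw_\xi,Tw_\eta)^2\le\frac{64}{N}\int_\R|r|\;\E|\nu_r(\xi)-\nu_r(\eta)|\dd r .
\]
\end{lemma}

\begin{proof}
Sort the coordinates as $\xi_{(1)}\le\dots\le\xi_{(N)}$ and $\eta_{(1)}\le\dots\le\eta_{(N)}$, and let $\sigma$ be an independent uniform permutation. By exchangeability, $(\xi_{(\sigma(i))})_i$ has the law of $\xi$ and $(\eta_{(\sigma(i))})_i$ has the law of $\eta$. The difference $d$ of these two vectors is exchangeable, and by linearity
\begin{equation}\label{eq:couple}
\dist_W(Tw_\xi,Tw_\eta)^2\le\E\|Tw_d\|_\infty^2 .
\end{equation}

For real numbers $y\le x$ we have $(x-y)^2\le4\int_y^x|r|\dd r$. Since both lists are sorted, the sets $\{i:\xi_{(i)}>r\}$ and $\{i:\eta_{(i)}>r\}$ are nested. Therefore
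\begin{equation}\label{eq:cost}
\sum_{i=1}^N d_i^2\le4\int_\R|r|\sum_{i=1}^N\bigl|\indic_{\{\xi_{(i)}>r\}}-\indic_{\{\eta_{(i)}>r\}}\bigr|\dd r=4\int_\R|r|\,|\nu_r(\xi)-\nu_r(\eta)|\dd r .
\end{equation}

Put $e_i=d_i-N^{-1}\sum_jd_j$ and $D_k=e_1+\dots+e_k$, so that $\|Tw_d\|_\infty^2=N^{-1}\max_kD_k^2$. The $e_i$ are exchangeable and sum to zero. Hence $\E[e_1e_2]\le0$, which gives $\E[D_k^2]\le k\,\E[e_1^2]\le k\,\E[d_1^2]$. For the same reason, $\E[e_{k+1}\mid e_1,\dots,e_k]=-D_k/(N-k)$, so that $M_k=ND_k/(N-k)$, $0\le k<N$, is a martingale. With $m=\lfloor N/2\rfloor$, Doob's inequality yields
\[
\E\Bigl[\max_{k\le m}D_k^2\Bigr]\le4\E[M_m^2]\le16\E[D_m^2]\le8N\,\E[d_1^2].
\]
Reversing the order of the $e_i$ gives the same bound for the maximum over $k\ge N-m$. Thus $\E\|Tw_d\|_\infty^2\le16\E[d_1^2]=16N^{-1}\E\sum_id_i^2$, and we conclude by \eqref{eq:couple} and \eqref{eq:cost}.
\end{proof}

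We need three more lemmas, whose proofs follow that of the theorem. The first compares the two histograms. It is the only place where the lattice assumption is used.

\begin{lemma}\label{l:count}
Let $N\ge2$ be a multiple of $\kappa$. Let $\eta=(X_1,\dots,X_N)$ and let $\xi$ have the law of $\eta$ given $\Sigma_N=0$. Then, for every coupling of $\xi$ and $\eta$ and every $r\in\R$,
\[
\E|\nu_r(\xi)-\nu_r(\eta)|\lesssim\min\Bigl(\sqrt{NG(|r|)},\,NG(|r|)\Bigr).
\]
\end{lemma}

The second is the analogue of \eqref{eq:eps} for the free walk.

\begin{lemma}\label{l:free}
For $N\ge1$ and $\eps\in[N^{-1/2},1]$,
\[
\dist_W(S_N,B)\lesssim\eps\log\frac2\eps+\frac{\Lambda(\eps\sqrt N)}{\eps}.
\]
\end{lemma}

The third serves only to pass from \eqref{eq:eps} to \eqref{eq:tau}.

\begin{lemma}\label{l:fourier}
For $a\ge1$,
\[
\Lambda(a)\lesssim a^{-2}+\int_0^1\Bigl|\varphi(v/a)^{\lfloor a^2\rfloor}-e^{-v^2/2}\Bigr|\dd v .
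\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $n\ge2$, $N=\kappa n$ and $a=\eps\sqrt N$, and take $\xi,\eta$ as in Lemma \ref{l:count}. Both vectors are exchangeable. The process $w_\xi$ has law $\mu_n(\cL)$, and $Tw_\xi=w_\xi$. The triangle inequality and Lemmas \ref{l:sort} and \ref{l:count} give
\begin{equation}\label{eq:reduction}
\dist_W\bigl(\mu_n(\cL),B^{br}\bigr)\le\dist_W(Tw_\xi,Tw_\eta)+\dist_W(TS_N,TB)\lesssim\sqrt I+\dist_W(S_N,B),
\end{equation}
where
\[
I=\int_0^\infty r\min\Bigl(\sqrt{G(r)/N},\,G(r)\Bigr)\dd r .
\]
On $(0,\eps a]$ the integrand is at most $N^{-1/2}$, since $G(r)\le r^{-2}$. On $(\eps a,a]$ it is at most $\eps^2/r+r^3G(r)/a^2$, since $r\sqrt{G(r)/N}$ is the geometric mean of these two terms. On $(a,\infty)$ it is at most $rG(r)$. By Fubini's theorem,
\[
I\le\eps^2+\eps^2\log\frac1\eps+\E\int_0^{|X|}\min(r,r^3/a^2)\dd r\le\eps^2\Bigl(1+\log\frac1\eps\Bigr)+\Lambda(a).
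\]
Since $\sqrt{\Lambda(a)}\le\eps+\Lambda(a)/\eps$ and $\Lambda(a)\le\Lambda(\eps\sqrt n)$, inequality \eqref{eq:eps} follows from \eqref{eq:reduction} and Lemma \ref{l:free}.

Now take $\eps=n^{-1/18}$, so that $\eps^2=n^{-1/9}$ and $1/\eps\le n^\delta$. Lemma \ref{l:fourier} at the point $\eps\sqrt n$ and the substitution $v=\eps u$ give
\[
\frac{\Lambda(\eps\sqrt n)}{\eps}\lesssim\frac1{n\eps^3}+\int_0^{1/\eps}\Bigl|\varphi(u/\sqrt n)^{\lfloor n\eps^2\rfloor}-e^{-\eps^2u^2/2}\Bigr|\dd u\le n^{-5/6}+\tau(\cL,n,\delta).
\]
This proves \eqref{eq:tau} for $n\ge2$. For $n=1$ it suffices to enlarge $C$. Indeed the distance is finite, and $\tau(\cL,1,\delta)$ does not depend on $\delta$ and is positive, because a distribution whose characteristic function is Gaussian near $0$ is Gaussian.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:count}]
By \eqref{eq:llt}, $\sup_x\P(\Sigma_k=x)\lesssim k^{-1/2}$. Since $\P(\Sigma_N=0)>0$ for every multiple $N$ of $\kappa$, \eqref{eq:llt} also gives $\P(\Sigma_N=0)\gtrsim N^{-1/2}$. Let $J$ be either $\{1,\dots,\lfloor N/2\rfloor\}$ or its complement in $\{1,\dots,N\}$. Then $N-|J|\ge N/3$, so the restrictions of $\xi$ and $\eta$ to $J$ satisfy
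\begin{equation}\label{eq:half}
\P(\xi_J=x)=\P(\eta_J=x)\,\frac{\P\bigl(\Sigma_{N-|J|}=-\sum_{i\in J}x_i\bigr)}{\P(\Sigma_N=0)}\lesssim\P(\eta_J=x),\qquad x\in\R^J .
\end{equation}
Let $q=\P(X>r)$ and $f_J(x)=\bigl|\sum_{i\in J}(\indic_{\{x_i>r\}}-q)\bigr|$. The variable $\indic_{\{X>r\}}-q$ has variance $q(1-q)$ and absolute mean $2q(1-q)$, and $q(1-q)\le G(|r|)$. So \eqref{eq:half} gives
\[
\E f_J(\xi)\lesssim\E f_J(\eta)\le\min\Bigl(\sqrt{NG(|r|)},\,2NG(|r|)\Bigr).
\]
Finally, $|\nu_r(\xi)-\nu_r(\eta)|$ is at most the sum of $f_J(\xi)+f_J(\eta)$ over the two choices of $J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:free}]
Write $a=\eps\sqrt N$, $\Lambda=\Lambda(a)$ and $Z_i=X_i\indic_{\{|X_i|\le a\}}-\E[X;|X|\le a]$ for $i\le N$. Since $X$ is centered,
\[
\E[(X_1-Z_1)^2]\le\Lambda,\qquad 1-\E[Z_1^2]=\E[X^2;|X|>a]+\E[X;|X|>a]^2\le2\Lambda,\qquad\E[Z_1^4]\le16a^2\Lambda .
\]
By Doob's inequality, $\E\|S_N-w_Z\|_\infty\le2\sqrt\Lambda$. Apply Skorokhod's embedding to $Y=Z_1/\sqrt N$. The polygonal line $W$ with vertices $W(k/N)=B_{\theta_k}$ has the law of $w_Z$, and $\mathrm{Var}(\theta_N)\le64\eps^2\Lambda$. By Doob's inequality again, $\Delta=\max_{k\le N}|\theta_k-k/N|$ satisfies
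\[
\E[\Delta]\le16\eps\sqrt\Lambda+2\Lambda .
\]

To control the oscillations of $B$, set
\[
R=\max_{u\in\eps^2\Z\cap[0,1]}\ \sup_{t\ge0}\Bigl(|B_t-B_u|-\frac{|t-u|}{\eps}\Bigr).
\]
Recall that $\P(\sup_{t\ge0}(B_t-t/\eps)>x)=e^{-2x/\eps}$ for $x\ge0$. A union bound over the two signs, the two directions of time and at most $2\eps^{-2}$ points $u$ gives $\P(R>x)\le\min(1,8\eps^{-2}e^{-2x/\eps})$. Hence $\E[R]\lesssim\eps\log(2/\eps)$.

Let $t\in[0,1]$ and choose a grid point $u$ with $|t-u|\le\eps^2$. If $k/N$ is one of the two vertices of $W$ surrounding $t$, then $|k/N-t|\le1/N\le\eps^2$, so
\[
|B_{\theta_k}-B_t|\le2R+\frac{|\theta_k-u|+|t-u|}{\eps}\le2R+\frac\Delta\eps+3\eps .
\]
By convexity, the same bound holds for $|W(t)-B_t|$. Altogether,
\[
\dist_W(S_N,B)\lesssim\eps\log\frac2\eps+\sqrt\Lambda+\frac\Lambda\eps ,
\]
and $\sqrt\Lambda\le\eps+\Lambda/\eps$ ends the proof.
\end{proof}

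\begin{proof}[Proof of Lemma \ref{l:fourier}]
Let $g(x)=\cos x-1+x^2/2\ge0$ and $m=\lfloor a^2\rfloor\ge a^2/2$. Fix $v\in[0,1]$ and put $y=v^2/(2a^2)$ and $\gamma=\E[g(vX/a)]$. Then $\operatorname{Re}\varphi(v/a)=1-y+\gamma$ and $my\le v^2/2\le1/2$. We have $(1-y)^{m-1}\ge1-my\ge1/2$. Also $(1-y)^m\ge e^{-my}-my^2/2$, because $0\le e^{-y}-(1-y)\le y^2/2$. Thus
\[
|\varphi(v/a)|^m\ge(1-y)^m+m(1-y)^{m-1}\gamma\ge e^{-v^2/2}-a^{-2}+\frac{a^2}4\,\E[g(vX/a)] .
\]
It remains to integrate over $v$ and to observe that
\[
\int_0^1g(vx)\dd v=\frac{\sin x}{x}-1+\frac{x^2}6\gtrsim\min(x^2,x^4).
\]
Indeed, this continuous function is positive for $x\neq0$, equivalent to $x^4/120$ at $0$ and equivalent to $x^2/6$ at infinity.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rad} and \ref{thm:poi}}

\begin{proof}
Both distributions are lattice distributions with mean $0$, variance $1$ and a finite fourth moment. We have $\kappa=2$ for the first and $\kappa=1$ for the second. Apply \eqref{eq:moments} with $p=4$.
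\end{proof}

If one quotes \cite{CD}, as is done in \cite{DJ}, then Lemmas \ref{l:sort} and \ref{l:count} alone recover Theorems 2.1--2.3 of \cite{DJ}. For both distributions $\int_0^\infty r\sqrt{G(r)}\dd r<\infty$, so $\sqrt I\lesssim n^{-1/4}$ in \eqref{eq:reduction}, while \cite[Theorem 3.4]{CD} gives $\dist_W(S_N,B)\lesssim n^{-1/6}\log n$.

The last remark is not used in the proofs. It shows why the time $s$ in the definition of $\tau$ has to depend on $n$.

\begin{remark}\label{rem:fixed}
Fix $s\in(0,1]$ and $\delta\in(1/18,1/2]$; constants may now depend on $s$. Let $p=20/9$ and $\P(X=k)=c|k|^{-1-p}$ for $k\in\Z\setminus\{0\}$, where $c$ makes the variance equal to $1$ and the remaining mass is at $0$. Here $h=\kappa=1$. On $[-\pi,\pi]$ we have $|\varphi(t)-e^{-t^2/2}|\lesssim|t|^p$ and $|\varphi(t)|\le e^{-c't^2}$ for some $c'>0$. Hence, for some $c''>0$, large $n$ and $|u|\le\pi\sqrt n$,
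\[
\bigl|\varphi(u/\sqrt n)^{\lfloor ns\rfloor}-e^{-su^2/2}\bigr|\lesssim\bigl(n^{-1/9}|u|^p+n^{-1}u^2\bigr)e^{-c''u^2}.
\]
This gives $\tau_s(\cL,n,\delta)\lesssim n^{-1/9}$. Fourier inversion in the case $s=1$ gives $\rho(\cL,n)\lesssim n^{-1/18}$.

On the other hand, let $E_i=\{n^{1/p}<X_i\le2n^{1/p}\}$. Since $n^{1/p}=o(\sqrt n)$, \eqref{eq:llt} shows that, given $\Sigma_n=0$, the events $E_1$ and $E_1\cap E_2$ have probabilities of order $n^{-1}$ and $n^{-2}$. By the second moment inequality, $\bigcup_{i\le n}E_i$ has conditional probability bounded away from $0$. The $1$-Lipschitz function
\[
F(\omega)=\min\Bigl(1,\ \tfrac12\max_{1\le k\le n}\bigl|\omega(k/n)-\omega((k-1)/n)\bigr|\Bigr)
\]
therefore has mean $\gtrsim n^{1/p-1/2}=n^{-1/20}$ under $\mu_n(\cL)$, whereas $\E[F(B^{br})]\lesssim\sqrt{(\log n)/n}$. So $\dist_{F.M.}(\mu_n(\cL),B^{br})\gtrsim n^{-1/20}$ for large $n$, which is not $O(\max(n^{-1/18}\log n,\rho,\tau_s))$.
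\end{remark}

\end{document}
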